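# How Many Cells Is a Donor Worth? Efficiency Bounds for Bayesian Density-Density Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian density-density regression fits a map between random distributions through a sliced Wasserstein (SW) loss, and its posterior is known to be consistent. We study its efficiency in a model of the kind used to validate it. Each of $N$ donors supplies $m$ predictor cells and, in unknown order, their images under a linear map with Gaussian noise of size $\sigma\le1$. Donor means have standard deviation $\tau\le1$. Put $M_k=m\tau^2+\min(m,\sigma^{-k})$ and let $N\to\infty$.

Regression on donor averages has squared error of order $\sigma^2/(NM_0)$. For standard Gaussian cells and a coefficient matrix with $d$ orthonormal rows, the SW posterior has squared error at least $\sigma^2/(NM_1)$, up to powers of $\log m$, even after its bias is removed. This bound is sharp up to such powers when $m\tau^2\le\sigma^{-2}$. A kernel loss that uses $\sigma$ reaches $\sigma^2/(NM_d)$. If the predictor has more than $d$ coordinates, no procedure improves on that order, up to logarithms for Gaussian cells and up to constants for cells uniform on a ball. In the Gaussian model, the SW posterior can need $m^{1-1/d-o(1)}$ times as many donors as necessary.

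## 1 Introduction

We quantify how much information Bayesian density-density regression (DDR) extracts from a donor, and how much any method could extract. Nguyen, Ni and Mueller (2025) introduced DDR as an alternative to pseudo-bulk regression, which keeps only the average cell of each donor. Their generalized posterior compares fitted and observed distributions in SW distance, and they prove that it concentrates at the minimizer of the population risk. Their later paper (Nguyen et al., 2026) extends consistency to several predictors and to sampled distributions. Neither result says how much is gained over pseudo-bulk regression, or how much remains to be gained.

Their simulations suggest a model in which both questions can be answered. The atoms of each response are noisy linear images of the atoms of the predictor, and the pairing is discarded. We show that pseudo-bulk regression, the SW posterior and the best procedure behave as if each donor supplied $M_0$, $M_1$ and $M_d$ paired cells, where
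$$M_k=m\tau^2+\min(m,\sigma^{-k}).\tag{1}$$
All three statements hold together, up to logarithms and as $N\to\infty$, for Gaussian cells, a coefficient matrix with $d$ orthonormal rows and more than $d$ columns, and $m\tau^2\le\sigma^{-2}$. Thus the information in the data grows with the dimension of the response, while the SW posterior stays at its one-dimensional level.

Two facts drive the results. First, the within-donor curvature of the SW risk under rotations is proportional to the expected number of cells that keep their rank along one slice. Second, an unordered noisy point cloud reveals its own noise only in proportion to its covering number at scale $\sigma$.

Samples with a lost pairing are called broken samples (DeGroot and Goel, 1980). Bai and Hsing (2005) and Jiao, Wu and Xu (2025) characterize when one such sample carries only bounded evidence of dependence. Gong, Wu and Xu (2026) obtain detection and estimation thresholds for one shuffled linear regression, and one of their tests is based on SW. Repeated batches are studied by Chan and Loh (2001), Beier et al. (2025), and Bi, Schmitzer and Stier (2026), who obtain rates uniform in the batch size. Our bounds describe the joint dependence on batch size, noise and dimension. To our knowledge, both this dependence and the efficiency of the SW loss are new.

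Several ingredients are borrowed. The bias in Theorem 1 is a finite-$m$ form of the inconsistency of shuffled least squares found by Abid, Poon and Zou (2017). Kernel losses were used in generalized Bayes by Chérief-Abdellatif and Alquier (2020). Lemma 3 uses the blanket decomposition of Balle et al. (2019) from differential privacy.

Section 2 recalls DDR and the limit theory of generalized posteriors. Section 3 states the results, Section 4 gives an example, and Section 5 discusses limitations. Proofs are in the Supplementary Materials.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $U_\uparrow$ is the increasing rearrangement of a vector $U$, and $L=\log(em)$. Positive constants $c,C$ depend only on the dimensions and on the nonzero singular values of the true coefficient matrix.

## 2 Background on Density-Density Regression

A donor is a pair $F=\frac1m\sum_j\delta_{x_j}$ on $\mathbb R^{d_1}$ and $G=\frac1m\sum_j\delta_{y_j}$ on $\mathbb R^{d_2}$. For $\phi=(A,b)$ let $f_\phi(x)=Ax+b$. Given a probability measure $\lambda$ on $\mathbb S^{d_2-1}$, the SW loss is
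$$\ell^{SW}_\phi=\int\frac1m\Big\|\big(\theta^\top f_\phi(x_j)\big)_\uparrow-\big(\theta^\top y_j\big)_\uparrow\Big\|^2d\lambda(\theta).$$
Uniform $\lambda$ gives $SW_2^2(f_\phi\sharp F,G)$, and a discrete $\lambda$ gives its Monte Carlo version with fixed directions. We require only that $\Theta=\int\theta\theta^\top d\lambda$ be nonsingular.

For any loss $\ell_\phi$, let $R(\phi)=\mathbb E\ell_\phi$, and let $R_N(\phi)$ be the average loss over $N$ i.i.d. donors. The generalized posterior with learning rate $w>0$ is proportional to $p(\phi)\exp\{-wNR_N(\phi)\}$ (Bissiri et al., 2016). We use a standard limit theorem, in the style of Chernozhukov and Hong (2003).

**Lemma 1.** *Let the parameter space $\Phi$ be compact, and let $\ell_\phi$ be Lipschitz in $\phi$ with a square-integrable constant. Suppose that $R$ has a unique minimizer $\phi_0$, interior to $\Phi$, and that*
$$R(\phi_0+\delta)-R(\phi_0)=Q(\delta)+o(\|\delta\|^2),\qquad Q(\delta)=\tfrac12\delta^\top H\delta,\quad H\succ0 .$$
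*Suppose that $\ell_\phi$ is almost surely differentiable at $\phi_0$, with gradient $\nabla\ell$, and that the prior density is positive and continuous there. Put $\Sigma=H^{-1}\mathbb E[\nabla\ell\,\nabla\ell^\top]H^{-1}$. Then the posterior mean $\bar\phi_N$ and a posterior draw $\tilde\phi_N$ satisfy*
$$\sqrt N(\bar\phi_N-\phi_0)\Rightarrow\mathcal N(0,\Sigma),\qquad \sqrt N(\tilde\phi_N-\phi_0)\Rightarrow\mathcal N\big(0,\Sigma+(wH)^{-1}\big).$$

Let $\mathcal V(\ell)$ be the trace of the $A$-block of $\Sigma$. Then $\mathcal V(\ell)/N$ is the asymptotic squared error of the posterior mean of $A$ about its own limit. It depends on neither the prior nor $w$.

## 3 Efficiency of Density-Density Regression

### 3.1 Sampling Model

**Assumption 1 (Cells).** Let $d_1\ge2$, $m\ge1$, $0<\sigma\le1$ and $0\le\tau\le1$, and let $A^\star$ have rank $r\ge1$. The atoms of donor $i$ are
$$x_{ij}=\tau\xi_i+z_{ij},\qquad y_{ij}=A^\star x_{ij}+b^\star+\sigma\epsilon_{ij},\qquad j=1,\dots,m.$$
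All $\xi_i,z_{ij},\epsilon_{ij}$ are independent, and $\xi_i,\epsilon_{ij}$ are standard Gaussian. The $z_{ij}$ are either all standard Gaussian (*Gaussian cells*) or all uniform on the centered ball of radius $\sqrt{d_1+2}$ (*uniform cells*). Only the empirical distributions $(F_i,G_i)$ are observed.

**Assumption 2 (Prior).** The set $\Phi$ is compact. Each point $(tA^\star,b^\star)$ with $1\le t\le\sqrt2$ is interior to $\Phi$, and the prior density is positive and continuous there.

The responses are generated as in the simulations of Nguyen et al. (2025), with the noise drawn independently for each cell. Both cell laws have identity covariance, so $\tau^2$ is the ratio of between-donor to within-donor variance.

Pseudo-bulk regression corresponds to the loss $\ell^{B}_\phi=m\sigma^{-2}\|f_\phi(\bar x)-\bar y\|^2$. Since $\bar x$ has covariance $(M_0/m)I$ and the averaged noise has covariance $(\sigma^2/m)I$,
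$$\mathcal V(\ell^B)=d_1d_2\,\sigma^2/M_0 .$$

### 3.2 The Sliced Wasserstein Posterior

**Theorem 1.** *Under Assumptions 1 and 2, let the cells be Gaussian and $A^\star A^{\star\top}=I$. Then Lemma 1 applies to $\ell^{SW}$ with $\phi_0=(\kappa A^\star,b^\star)$. The factor $\kappa\in[1,\sqrt{1+\sigma^2}]$ depends only on $(m,\sigma,\tau)$ and exceeds one when $m\ge2$. Moreover,*
$$\frac{c}{L^{(d_1+4)/2}}\,\frac{\sigma^2}{M_1}\ \le\ \mathcal V(\ell^{SW})\ \le\ C\|\Theta^{-1}\|\Big(L^{3/2}\frac{\sigma^2}{M_1}+\sigma^4\Big).\tag{2}$$

Dividing by $\kappa$ removes the bias and changes $\mathcal V$ by a factor of at most two. The lower bound does not depend on $\lambda$, so no choice of fixed directions avoids it. When $m\tau^2\le\sigma^{-2}$, the term $\sigma^4$ is absorbed by the first term.

The inefficiency is not due to a poor fit. Within each donor, the law of the response cells is exactly an affine image of the law of the predictor cells.

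### 3.3 A Kernel Generalized Likelihood

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(y,y')=\exp\{-\|y-y'\|^2/2\sigma^2\}$, and put $\psi(u)=\mathbb E\,k(u+\sigma\epsilon,\cdot)\in\mathcal H$. Define
$$\ell^{K}_\phi=m\min(m,\sigma^{-r})\,\Big\|\frac1m\sum_j\psi(f_\phi(x_j))-\frac1m\sum_jk(y_j,\cdot)\Big\|_{\mathcal H}^2+\ell^B_\phi .\tag{3}$$
This loss uses $\sigma$ and $r$, and it depends on the data only through $(F,G)$. It takes $\mathcal O(m^2)$ operations to evaluate, since
$$\langle\psi(u),\psi(u')\rangle=3^{-d_2/2}e^{-\|u-u'\|^2/6\sigma^2},\qquad\psi(u)(y)=2^{-d_2/2}e^{-\|u-y\|^2/4\sigma^2}.\tag{4}$$

**Theorem 2.** *Under Assumptions 1 and 2, Lemma 1 applies to $\ell^K$ with $\phi_0=(A^\star,b^\star)$, and $\mathcal V(\ell^K)\le C\sigma^2/M_r$.*

### 3.4 A Lower Bound for All Procedures

**Theorem 3.** *Under Assumption 1, suppose that $r<d_1$ or $m\le\sigma^{-r}$. Put $\bar M=M_r$ for uniform cells and $\bar M=L^{r/2}M_r$ for Gaussian cells. For every $N\ge1$ there is a rotation $O$ such that every estimator $\hat A$ satisfies*
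$$\max_{A\in\{A^\star,\,A^\star O\}}\mathbb P_A\Big(\|\hat A-A\|^2\ge\frac{c\,\sigma^2}{N\bar M}\Big)\ge\frac14 .$$
*The estimator may be randomized and may use $b^\star$, $\sigma$, $\tau$ and the cell law.*

A posterior draw is a randomized estimator, so the bound limits the contraction of every generalized posterior. The condition $r<d_1$ holds whenever the response has fewer coordinates than the predictor, or some predictor coordinate has no effect.

## 4 Example: Donors with Similar Means

Nguyen et al. (2025) point to centered predictors as a case where DDR applies and pseudo-bulk regression fails. Accordingly, take $\tau=0$, Gaussian cells, and $A^\star$ with $d\ge2$ orthonormal rows. Let $\sigma=m^{-1/d}$, so that the noise is comparable to the spacing between fitted cells.

| Method | Order of $\mathcal V$ | Effective cells per donor |
|---|---|---|
| Pseudo-bulk regression | $\sigma^2$ | $1$ |
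| SW posterior, bias removed | $\sigma^2m^{-1/d+o(1)}$ | $m^{1/d+o(1)}$ |
| Kernel posterior | $\mathcal O(\sigma^2/m)$ | order $m$ |
| Least squares with the pairing known | $\sigma^2/m$ | $m$ |

Discarding the pairing costs only a constant factor. Using the SW loss costs a factor $m^{1-1/d-o(1)}$ in the number of donors, which is already $m^{1/2-o(1)}$ for bivariate distributions. For $\tau=0$, $d_1>d$ and fixed $\lambda$, no noise level gives a larger exponent, by Theorems 1 and 3 and the inequality $M_d/M_1\le m^{1-1/d}$.

With the same $\sigma$ and general $\tau$, the ratio $M_d/M_1$ is of order $\min(\tau^{-2},m^{1-1/d})$. When $\tau$ is of order one, all the $M_k$ are of order $m$, and pseudo-bulk regression already has the optimal order.

## 5 Conclusion

In the setting of Theorem 1, the SW posterior improves on pseudo-bulk regression when the noise is small and donor means vary little. In two or more dimensions it can itself be improved by a power of $m$, and Theorems 2 and 3 identify the best possible order when $r<d_1$.

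The results have limitations. They concern paired atoms, and do not cover predictor and response cells sampled independently. Theorem 1 needs Gaussian cells and orthonormal rows, and its logarithmic factors are not optimized. Theorems 1 and 2 let $N\to\infty$ with $(m,\sigma,\tau)$ fixed, although their constants are uniform in these quantities. When $r=d_1$ and $m>\sigma^{-r}$, Theorem 2 still holds, but we have not proved it optimal.

## References

Abid, A., Poon, A. and Zou, J. (2017). Linear regression with shuffled labels. arXiv:1705.01342.

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields* 131, 528–552.

Balle, B., Bell, J., Gascón, A. and Nissim, K. (2019). The privacy blanket of the shuffle model. *CRYPTO 2019*.

Beier, F., Bi, H., Sarrazin, C., Schmitzer, B. and Steidl, G. (2025). Transfer operators from batches of unpaired points via entropic transport kernels. *Inf. Inference* 14, iaaf005.

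Bi, H., Schmitzer, B. and Stier, T. D. (2026). Density estimation from batched broken random samples. arXiv:2602.09833.

Bissiri, P. G., Holmes, C. C. and Walker, S. G. (2016). A general framework for updating belief distributions. *J. R. Stat. Soc. B* 78, 1103–1130.

Chan, H.-P. and Loh, W.-L. (2001). A file linkage problem of DeGroot and Goel revisited. *Statist. Sinica* 11, 1031–1045.

Chérief-Abdellatif, B.-E. and Alquier, P. (2020). MMD-Bayes: robust Bayesian estimation via maximum mean discrepancy. *PMLR* 118.

Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. *J. Econometrics* 115, 293–346.

DeGroot, M. H. and Goel, P. K. (1980). Estimation of the correlation coefficient from a broken random sample. *Ann. Statist.* 8, 264–278.

Gong, S., Wu, Y. and Xu, J. (2026). The broken-sample problem revisited II: detecting hidden linear dependencies. arXiv:2611.29186.

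Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

Nguyen, K., Ni, Y. and Mueller, P. (2025). Bayesian multivariate density-density regression. arXiv:2504.12617.

Nguyen, K., Ni, Y. and Mueller, P. (2026). Bayesian multiple multivariate distribution-distribution regression. arXiv:2601.02640.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

# Supplementary Materials

## A Proofs

We drop the donor index. The following consequence of the formula for $\Sigma$ is used twice:
$$\mathbb E\langle\nabla\ell,\delta\rangle^2\le B_1Q(\delta)\ \text{ and }\ Q(\delta)\ge B_2\|\delta\|^2\ \text{ for all }\delta\quad\Longrightarrow\quad\Sigma\preceq\tfrac{B_1}2H^{-1}\preceq\tfrac{B_1}{4B_2}I.\tag{5}$$

### A.1 Proof of Lemma 1

In this proof only, constants may depend on the loss, the prior and the data law. Put
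$$X_N(h)=N\{R_N(\phi_0+h/\sqrt N)-R_N(\phi_0)\},\qquad\Delta_N=N^{-1/2}\sum_i\nabla\ell_i .$$
Dominated convergence gives $\mathbb E\nabla\ell=0$. For a loss that is Lipschitz with square-integrable constant and almost surely differentiable at $\phi_0$, two facts are standard (van der Vaart, 1998, Lemma 19.31, and Example 19.7 with Corollary 19.35). For each $t>0$,
$$\sup_{\|h\|\le t}|X_N(h)-\mathbb EX_N(h)-h^\top\Delta_N|\xrightarrow{P}0,\qquad\mathbb E\sup_{\|h\|\le t}|X_N(h)-\mathbb EX_N(h)|\le Ct .$$

We have $\mathbb EX_N\to Q$ uniformly on bounded sets. By compactness and uniqueness of the minimizer, $\mathbb EX_N(h)\ge c\|h\|^2$ on the whole domain. Apply Markov's inequality on the shells $2^kt\le\|h\|\le2^{k+1}t$. With probability at least $1-C/t$, it gives $X_N(h)\ge c\|h\|^2/2$ for all $\|h\|\ge t$.

The prior density is bounded near $\phi_0$, and on this event the rest of $\Phi$ has exponentially small weight. Extending the prior by zero outside $\Phi$, we obtain
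$$\int(1+\|h\|)\Big|e^{-wX_N(h)}p(\phi_0+h/\sqrt N)-e^{-w\{h^\top\Delta_N+Q(h)\}}p(\phi_0)\Big|\,dh\xrightarrow{P}0 .$$
So the posterior of $h$ approaches $\mathcal N(-H^{-1}\Delta_N,(wH)^{-1})$ in total variation and in mean. The central limit theorem for $\Delta_N$ gives both claims. ∎

### A.2 Proof of Theorem 1

Put $K=\min(m,1/\sigma)$, $s=\sqrt{1+\sigma^2}$ and $\rho=1/s$. For independent standard Gaussian vectors $U,Z\in\mathbb R^m$, define
$$U^t=tU+\sqrt{1-t^2}\,Z,\qquad g(t)=\tfrac1m\mathbb E\langle U_\uparrow,U^t_\uparrow\rangle .$$
Call an index *stable* if it has the same rank in $U$ and in $U^t$. Let $\nu(t)$ be the expected number of stable indices.

**Lemma 2 (Sorting).**

*(a) The function $g$ is continuous on $[-1,1]$ and smooth on $(-1,1)$, where $mg'=\nu>0$.*

*(b) There is $u\in[0,\sqrt{2L}]\cup\{\infty\}$ such that $n=m\mathbb P(U_1\ge u)$ satisfies $n+1\ge cK/\sqrt L$, and at $t=\rho$ the expected number of stable $j$ with $U_j\ge u$ is at least $n/2$.*

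*(c) We have $cK/\sqrt L\le\nu(\rho)\le C\sqrt LK$ and $m\{1-g(\rho)\}\le C\sqrt L\sigma^2K$.*

*Proof.* (a) The sorting map $S$ is 1-Lipschitz. Its Hermite expansion gives the classical identities
$$\mathbb E\langle S(U),S(U^t)\rangle=\sum_ka_kt^k,\qquad\mathbb E\langle\nabla S(U),\nabla S(U^t)\rangle=\sum_kka_kt^{k-1},$$
with summable $a_k\ge0$. The Jacobians are permutation matrices, and their inner product counts the stable indices.

(b) Let $n_0=c_0K/\sqrt L$ for a small absolute constant $c_0\le1/2$. If $n_0<1$, take $u=\infty$. Otherwise choose $u\ge0$ with $n=n_0$. From $n\ge1$ we get $u\le\sqrt{2L}$ and $\sigma\sqrt L\le c_0$, hence $\sigma u\le1$.

The ranks of $U^\rho$ are those of $U+\sigma Z$. Given $U_1=x\ge u$, indices 1 and 2 change order only if $|U_2-x|\le\sigma|Z_1-Z_2|$. The standard normal density satisfies $\varphi(x+h)\le\varphi(u)e^{u|h|}$. So this event has probability at most
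$$\varphi(u)\,\mathbb E\big[2\sigma|Z_1-Z_2|e^{|Z_1-Z_2|}\big]=C\sigma\varphi(u).$$
Use the Mills bound $\varphi(u)\le(1+u)\mathbb P(U_1\ge u)$ and a union bound over the other indices. Index 1 is then unstable with conditional probability at most $C\sigma(1+u)n\le C'c_0$. This is at most $1/2$ for small $c_0$.

(c) Condition on $U$, and let $j$ have rank $k\in\{2,\dots,m-1\}$. It is stable only if $U^t_j$ falls between the $(k-1)$th and $k$th smallest of the other coordinates of $U^t$. Given those coordinates, this has probability at most the length of the gap divided by $\sqrt{2\pi(1-t^2)}$.

The gap is at most $U^t_{(k+1)}-U^t_{(k-1)}$. These bounds sum to at most twice the range of $U^t$, and the expected range is at most $2\sqrt{2\log m}$. Adding the two extreme ranks gives
$$\nu(t)\le\min\big(m,\ C\sqrt L/\sqrt{1-t^2}\big).$$
Setting $t=\rho$ gives the upper bound on $\nu(\rho)$. Integrating over $[\rho,1]$ gives the bound on $1-g(\rho)$, because $g(1)=1$, $1-\rho\le\sigma^2$ and $\arccos\rho\le\sigma$.

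For $t\ge0$ and any Borel set $E$, the Hermite expansion gives $\mathbb P(U\in E,U^t\in E)\ge\mathbb P(U\in E)^2$. Summing over the $m^2$ events "$j$ has rank $k$" yields $\nu(\rho)\ge1$. With (b), $\nu(\rho)\ge\max(1,n/2)\ge cK/\sqrt L$. ∎

We now prove the theorem.

**Step 1: the risk.** Fix $\theta$, and put
$$e=A^{\star\top}\theta,\quad a=A^\top\theta,\quad U_j=e^\top z_j,\quad Z_j=\theta^\top\epsilon_j,\quad\tilde U=U+\sigma Z .$$
The vector $e$ has unit length. For $a\ne0$, the standard normal variables $a^\top z_j/\|a\|$ and $\tilde U_j/s$ have correlation $\rho\,a^\top e/\|a\|$. The intercepts and the donor effect shift all cells equally and do not change ranks. The expected loss on this slice is therefore
$$\|a\|^2+s^2-2s\|a\|\,g\big(\rho\,a^\top e/\|a\|\big)+\tau^2\|a-e\|^2+\{\theta^\top(b-b^\star)\}^2,\tag{6}$$
where the third term is zero at $a=0$.

Since $g$ is strictly increasing, (6) is minimized exactly when $\theta^\top(b-b^\star)=0$ and $a=\kappa e$, where
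$$\kappa=\frac{sg(\rho)+\tau^2}{1+\tau^2}.$$
The rearrangement and Cauchy–Schwarz inequalities give $\rho\le g(\rho)\le1$, and the first inequality is strict for $m\ge2$. This proves the claims about $\kappa$ and shows that $0\le\kappa-1\le\sigma^2$. As $\Theta$ is nonsingular, $\phi_0=(\kappa A^\star,b^\star)$ is the unique minimizer of $R$.

For $A=\kappa A^\star+D$, write $D^\top\theta=\alpha_\theta e+\beta_\theta$ with $\beta_\theta\perp e$. To second order,
$$\|a\|=\kappa+\alpha_\theta+\frac{\|\beta_\theta\|^2}{2\kappa},\qquad\frac{a^\top e}{\|a\|}=1-\frac{\|\beta_\theta\|^2}{2\kappa^2}.$$
Substituting in (6) shows that the Hessian is block diagonal in $(A,b)$. From now on $H$, $Q$ and $\nabla\ell$ refer to the $A$-block, for which
$$Q(D)=\int\{(1+\tau^2)\alpha_\theta^2+\eta\|\beta_\theta\|^2\}\,d\lambda,\qquad\eta=\frac{m\tau^2+\nu(\rho)}{m\kappa}.\tag{7}$$
By Lemma 2 and $\nu\le m$,
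$$cM_1/\sqrt L\le m\eta\le C\sqrt LM_1,\qquad\tau^2/2\le\eta\le1+\tau^2.\tag{8}$$

On $\Phi$, the loss is Lipschitz with constant proportional to $1+\frac1m\sum_j(\|x_j\|^2+\|y_j\|^2)$. Almost surely there are no ties on $\lambda$-almost every slice, so the loss is differentiable at $\phi_0$ by dominated convergence. Thus Lemma 1 applies.

Let $\pi(j)$ be the index whose rank in $\tilde U$ equals the rank of $j$ in $U$. Then
$$\nabla\ell=2\int\theta\,\Gamma_\theta^\top d\lambda,\qquad\Gamma_\theta=\frac1m\sum_jx_j\;\theta^\top\{f_{\phi_0}(x_j)-y_{\pi(j)}\}.$$
Since $\phi_0$ minimizes (6) on every slice, $\mathbb E\Gamma_\theta=0$.

**Step 2: the lower bound.** Choose a skew-symmetric $\Omega$ such that $D=A^\star\Omega$ has norm one. Then $\alpha_\theta=0$ for every $\theta$, and (7) gives
$$HD=2\eta\,\Theta D.\tag{9}$$
Take $u$ and $n$ from Lemma 2(b), put $q_l=\mathbf 1\{\|z_l\|\ge u\}$, and define
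$$T=\sum_l\big\langle D(q_lz_l+\bar x),\epsilon_l\big\rangle .$$
For fixed predictors, $\Gamma_\theta$ is an affine function of the order statistics of $(\theta^\top y_l)$, so it is Lipschitz in the noise. Gaussian integration by parts gives
$$\mathbb E[\Gamma_\theta T]=-\frac\sigma m\sum_l\mathbb E\big[x_{\pi^{-1}(l)}\;\beta_\theta^\top(q_lz_l+\bar x)\big].$$
In this sum, the terms containing $\bar x$ add up to $m\mathbb E[\bar x\bar x^\top]\beta_\theta=M_0\beta_\theta$.

For the other terms, condition on $(U,Z)$, which fixes $\pi$. The components $z_l^\perp$ orthogonal to $e$ remain independent standard Gaussian vectors, independent of $\xi$. The reflection $z_l^\perp\mapsto-z_l^\perp$ preserves $q_l$ and reverses $\beta_\theta^\top z_l$. Hence a term vanishes unless $\pi(l)=l$, and in that case only the part $z_l^\perp$ of $x_l$ contributes. By rotational symmetry these terms add up to $\gamma\beta_\theta$, where, for any unit vector $v\perp e$,
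$$\gamma=\sum_l\mathbb E\big[\mathbf 1\{\pi(l)=l\}\,q_l\,(v^\top z_l)^2\big]\ge n/2 .$$
The inequality uses $q_l\ge\mathbf 1\{U_l\ge u\}$ and Lemma 2(b).

The number $\gamma$ does not depend on $\theta$. Integrating over slices gives $\mathbb E[\nabla\ell\,T]=-2\sigma m^{-1}(\gamma+M_0)\Theta D$, and (9) yields
$$\mathbb E[H^{-1}\nabla\ell\;T]=-\frac{\sigma(\gamma+M_0)}{m\eta}\,D.\tag{10}$$

For finite $u$, we have $\mathbb E[q_1\|z_1\|^2]\le C(1+u)^{d_1}\varphi(u)\le C(1+u)^{d_1+1}n/m$. For $u=\infty$ the left side is zero. In both cases,
$$\mathbb ET^2\le2m\mathbb E[q_1\|z_1\|^2]+2M_0\le CL^{(d_1+1)/2}(n+M_0).$$
Apply Cauchy–Schwarz to (10), and use (8) and $n+M_0\ge cM_1/\sqrt L$:
$$\mathcal V(\ell^{SW})=\mathbb E\|H^{-1}\nabla\ell\|^2\ge\frac{\sigma^2(\gamma+M_0)^2}{(m\eta)^2\,\mathbb ET^2}\ge\frac{c\,\sigma^2(n+M_0)}{L^{(d_1+3)/2}M_1^2}\ge\frac{c\,\sigma^2}{L^{(d_1+4)/2}M_1}.$$

**Step 3: the upper bound.** Put $\Psi_j=\kappa U_j-\tilde U_{\pi(j)}$. Then
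$$\Gamma_\theta=\frac1m\sum_jz_j\Psi_j+\tau\bar\Psi\,\xi+(\kappa-1)\tau(e^\top\xi)(\bar z+\tau\xi).\tag{11}$$
Since $\bar\Psi=(\kappa-1)\bar U-\sigma\bar Z$, the last two terms have second moment at most $C(\sigma^2\tau^2/m+\sigma^4\tau^4)$.

Along a unit vector $v\perp e$, the first term of (11) has second moment $\mathbb E\|\Psi\|^2/m^2$. Using $sg(\rho)-\kappa=\tau^2(\kappa-1)$,
$$\tfrac1m\mathbb E\|\Psi\|^2=\{sg(\rho)-\kappa\}^2+s^2\{1-g(\rho)^2\}\le\sigma^4\tau^4+4\{1-g(\rho)\}.$$
Lemma 2(c) then gives
$$V_\perp:=\mathbb E(v^\top\Gamma_\theta)^2\le C\big(\sqrt L\,\sigma^2M_1/m^2+\sigma^4\tau^4\big).$$

Along $e$, put $W=\|U_\uparrow-\tilde U_\uparrow\|$ and write
$$\sum_jU_j\Psi_j=(\kappa-1)\|U\|^2+\tfrac12(\|U\|^2-\|\tilde U\|^2)+\tfrac12W^2 .$$
The first two terms are sums of independent variables and have variance at most $Cm\sigma^2$. The function $W$ is 3-Lipschitz in $(U,Z)$ and satisfies $W\le\sigma\|Z\|$. The Gaussian Poincaré inequality gives $\operatorname{Var}(W^2)\le36\,\mathbb EW^2\le36m\sigma^2$. As $\Gamma_\theta$ is centered,
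$$V_\parallel:=\mathbb E(e^\top\Gamma_\theta)^2\le C(\sigma^2/m+\sigma^4\tau^4).$$

For arbitrary $D$, Jensen's inequality and (7) give
$$\mathbb E\langle\nabla\ell,D\rangle^2\le8\int(V_\parallel\alpha_\theta^2+V_\perp\|\beta_\theta\|^2)\,d\lambda\le8(V_\parallel+V_\perp/\eta)\,Q(D).$$
Also $Q(D)\ge\eta\|D\|^2/\|\Theta^{-1}\|$. By (5),
$$\mathcal V(\ell^{SW})\le C\|\Theta^{-1}\|\,(V_\parallel/\eta+V_\perp/\eta^2).$$
The two lower bounds on $\eta$ in (8) now give the upper bound in (2). ∎

### A.3 Proof of Theorem 2

Let $\ell^0_\phi$ be the squared $\mathcal H$-norm in (3), without its weight. Put $\phi_0=(A^\star,b^\star)$, $u_j=f_{\phi_0}(x_j)$ and $X=(x_1,\dots,x_m)$. Since $\mathbb E[k(y_j,\cdot)\mid X]=\psi(u_j)$,
$$\mathbb E\ell^0_\phi-\mathbb E\ell^0_{\phi_0}=\mathbb E\Big\|\frac1m\sum_j\{\psi(f_\phi(x_j))-\psi(u_j)\}\Big\|_{\mathcal H}^2\ge0.\tag{12}$$
The pseudo-bulk risk is uniquely minimized at $\phi_0$, so the same holds for the risk of $\ell^K$. The map $\psi$ is smooth and bounded with bounded derivatives, which gives the regularity required by Lemma 1. It remains to verify the two inequalities in (5).

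**Curvature.** For a direction $\delta=(D,h)$, let $\zeta_j\in\mathcal H$ be the derivative of $\psi$ at $u_j$ along $Dx_j+h$, and let $\bar\zeta$ be the average of the $\zeta_j$. By (12), the quadratic form of $\ell^0$ is $Q^0(\delta)=\mathbb E\|\bar\zeta\|_{\mathcal H}^2$.

Given $\xi$, the $\zeta_j$ are i.i.d., so $\mathbb E\langle\zeta_j,\zeta_l\rangle\ge0$ for all $j,l$. Together with (4), this gives
$$Q^0(\delta)\ge\frac{\mathbb E\|\zeta_1\|_{\mathcal H}^2}m=\frac{\mathbb E\|Dx_1+h\|^2}{3^{1+d_2/2}\,m\sigma^2}\ge\frac{c\|\delta\|^2}{m\sigma^2},\qquad Q^0(\delta)\ge\mathbb E\Big\|\frac1m\sum_{j\ge2}\zeta_j\Big\|_{\mathcal H}^2.\tag{13}$$

**Gradient variance.** Let $\mu$ be the law of $y_1$ given $\xi$. The vector $A^\star z_1$ has a bounded density on the $r$-dimensional range of $A^\star$. Conditioning on $\epsilon_1$, we get $\sup_y\int k(y,y')\,d\mu(y')\le C\sigma^r$.

For $f\in\mathcal H$, the reproducing property and $2f(y)f(y')\le f(y)^2+f(y')^2$ imply
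$$\int f^2d\mu\le\|f\|_{\mathcal H}\Big(\iint f(y)f(y')k(y,y')\,d\mu\,d\mu\Big)^{1/2}\le\|f\|_{\mathcal H}\Big(C\sigma^r\int f^2d\mu\Big)^{1/2}.$$
Thus $\int f^2d\mu\le C\sigma^r\|f\|_{\mathcal H}^2$. Apply this to $m^{-1}\sum_{j\ge2}\zeta_j$, which is independent of $y_1$ given $\xi$. With $|\zeta_1(y_1)|\le\|\zeta_1\|_{\mathcal H}$ and (13),
$$\mathbb E\,\bar\zeta(y_1)^2\le C(m^{-1}+\sigma^r)\,Q^0(\delta).$$

The directional derivative of the loss is
$$\langle\nabla\ell^0,\delta\rangle=-\frac2m\sum_l\big\{\bar\zeta(y_l)-\mathbb E[\bar\zeta(y_l)\mid X]\big\},$$
and its terms are independent and centered given $X$. Therefore
$$\mathbb E\langle\nabla\ell^0,\delta\rangle^2\le\frac4m\,\mathbb E\,\bar\zeta(y_1)^2\le\frac{C\,Q^0(\delta)}{m\min(m,\sigma^{-r})}.$$

**The combined loss.** Direct calculation gives
$$Q^B(\delta)=\sigma^{-2}(M_0\|D\|^2+m\|h\|^2),\qquad\mathbb E\langle\nabla\ell^B,\delta\rangle^2=4Q^B(\delta).$$
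The quadratic form of $\ell^K$ is $Q=m\min(m,\sigma^{-r})Q^0+Q^B$. Hence $\mathbb E\langle\nabla\ell^K,\delta\rangle^2\le CQ(\delta)$. By (13) and $M_r\le2m$, we also have $Q(\delta)\ge c\sigma^{-2}M_r\|\delta\|^2$. Now apply (5). ∎

### A.4 Proof of Theorem 3

**Lemma 3 (Covering bound).** *Let $u_1,\dots,u_m\in\mathbb R^d$ be fixed points covered by $J$ balls of radius $\sigma$. Let $G$ be the empirical distribution of $y_j=u_j+\sigma\epsilon_j$, with independent standard Gaussian $\epsilon_j$. Then*
$$\sum_j\mathbb E\big\|\mathbb E[\epsilon_j\mid G]\big\|^2\le C_d\,J .$$

*Proof.* Assign each index to a ball containing $u_j$. Revealing the empirical distribution of each group can only increase the left side, and the groups are independent. After translation and scaling, it suffices to consider $n$ points with $\|u_j\|\le1$ and $\sigma=1$, and to prove $\mathbb E\|\mathbb E[\epsilon_1\mid G]\|^2\le C_d/n$.

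Let $\varphi$ be the standard normal density on $\mathbb R^d$. For every $j$,
$$\varphi(y-u_j)\ge(2\pi)^{-d/2}e^{-(\|y\|+1)^2/2}=:\alpha\,q(y),$$
where $q$ is a probability density and $\alpha\in(0,1)$ depends only on $d$. Generate each $y_j$ with $j\ge2$ from $q$ with probability $\alpha$, and otherwise from the residual density. Reveal which indices used $q$, and the values of the residual draws. This again can only increase the second moment of the conditional mean.

What remains is a list $t_1,\dots,t_k$ containing $y_1$ and the draws from $q$ in random order, where $k-1\sim\mathrm{Bin}(n-1,\alpha)$. Put $\omega=\varphi(\cdot-u_1)/q\ge\alpha$. Given $k$, the list has density $\bar\omega=k^{-1}\sum_l\omega(t_l)$ with respect to $q^{\otimes k}$. The conditional mean of $\epsilon_1$ is
$$\frac{k^{-1}\sum_l(t_l-u_1)\,\omega(t_l)}{\bar\omega}.$$

Under $q^{\otimes k}$, the terms of the numerator are i.i.d. and centered. Since $\bar\omega\ge\alpha$, the second moment of this ratio under $\bar\omega\,q^{\otimes k}$ is at most
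$$\frac1{\alpha k}\int\|t-u_1\|^2\frac{\varphi(t-u_1)^2}{q(t)}\,dt\le\frac{C_d}k .$$
The last step holds because the integrand is at most $C_d(1+\|t\|)^2e^{-\|t\|^2/2+3\|t\|}$. Finally, $\mathbb E[1/k]\le1/(\alpha n)$. ∎

We now prove the theorem. Let $e$ be a leading right singular vector of $A^\star$. Let $v\perp e$ be a unit vector, chosen in $\ker A^\star$ if $r<d_1$. Put
$$\Omega=ev^\top-ve^\top,\qquad A_t=A^\star\exp(t\Omega).$$

We may give the statistician $X=(x_1,\dots,x_m)$ and the responses in uniformly random order. Given $X$, the response density is an average of $m!$ Gaussian densities, so it is positive and smooth in $t$. The law of $X$ is invariant under a common rotation of its points. Hence the Fisher information $\mathcal I$ of one donor does not depend on $t$.

At $t=0$, the score is the conditional mean of the score for paired data:
$$\sigma^{-1}\sum_j\langle A^\star\Omega x_j,\hat\epsilon_j\rangle,\qquad\hat\epsilon_j=\mathbb E[\epsilon_j\mid X,G].$$
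Jensen's inequality gives $\mathcal I\le Cm/\sigma^2$. If $m\le\sigma^{-r}$, this is at most $C\bar M/\sigma^2$.

Suppose now that $r<d_1$, and put $h=A^\star e$. The score becomes
$$\sigma^{-1}\sum_j(\tau\,v^\top\xi+v^\top z_j)\;h^\top\hat\epsilon_j .$$
Each $\hat\epsilon_j$ depends only on $G$ and the points $u_l=A^\star x_l+b^\star$. Since $A^\star v=0$, it is determined by the noise and by the components of $\xi,z_1,\dots,z_m$ orthogonal to $v$. Given these, the variables $v^\top\xi,v^\top z_1,\dots,v^\top z_m$ are independent and centered, with variances at most $d_1+2$.

Moreover $\sum_j\hat\epsilon_j=\sum_j\epsilon_j$, because the latter sum is a function of $(X,G)$. Lemma 3, applied given $X$, yields
$$\sigma^2\mathcal I\le C\tau^2\,\mathbb E\Big\|\sum_j\epsilon_j\Big\|^2+C\sum_j\mathbb E\|\hat\epsilon_j\|^2\le C(m\tau^2+\mathbb EJ),$$
where $J$ is the covering number of $u_1,\dots,u_m$ at radius $\sigma$.

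These points lie in an $r$-dimensional ball of radius $C\max_j\|z_j\|$, so
$$J\le\min\big\{m,\ (1+C\max_j\|z_j\|/\sigma)^r\big\}.$$
The moment $\mathbb E\max_j\|z_j\|^r$ is bounded for uniform cells and is at most $CL^{r/2}$ for Gaussian cells. In all cases, therefore, $\mathcal I\le C_0\bar M/\sigma^2$ for a constant $C_0\ge1$.

Take $t=\sigma/\sqrt{C_0N\bar M}\le1$ and $O=\exp(t\Omega)$, and let $p_t$ be the density of the data from $N$ donors. Minkowski's inequality gives
$$\mathrm{TV}(p_0,p_t)\le\|\sqrt{p_t}-\sqrt{p_0}\|_{L^2}\le\int_0^t\|\partial_{t'}\sqrt{p_{t'}}\|_{L^2}\,dt'=\frac t2\sqrt{N\mathcal I}\le\frac12 .$$
On the other hand, $\|A_t-A_0\|\ge2\|A^\star e\|\sin(t/2)\ge ct$. The open balls of radius $\|A_t-A_0\|/2$ about $A_0$ and $A_t$ are disjoint. So under at least one of the two parameters, $\hat A$ misses the corresponding ball with probability at least $(1-\mathrm{TV})/2\ge1/4$. ∎
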